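# Randomness and the Limits of Demonic Argument

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In chapter 3 of *The Logic of Reliable Inquiry*, Kelly shows that an inductive problem is unsolvable by describing a demon who leads each method into failure. Later chapters show that this form of proof is complete for Borel problems, and that solvability has a topological characterization. But Kelly notes that a statistician assumes the data to be random, which the demon's data need not be. He leaves open what such assumptions do to the theory.[1]

I will show that, for stationary ergodic data, they change it fundamentally. There are unsolvable problems for which no demon exists, and no one notion of randomness makes available everything that can be learned with probability one. The change occurs exactly when we pass from a fixed bound on mind changes to convergence in the limit.

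Data streams $\varepsilon$ belong to $2^\omega$. Write $\varepsilon|n$ for the first $n$ data and $[e]$ for the set of streams extending the word $e$. A *world* is a stationary ergodic probability measure $\mu$ on $2^\omega$, and $\mathcal E$ is the Polish space of all worlds. A *problem* is a pair $(\mathcal K,H)$ of Borel subsets of $\mathcal E$, where $\mathcal K$ is the background assumption and $H$ is the hypothesis. A *method* maps finite data sequences to rationals in $[0,1]$ or to the certainty sign '!'. Methods form a Polish space under the product of the discrete topologies.

Success on a pair $(\mu,\varepsilon)$ is defined as in Kelly's chapter:

> $\alpha$ *verifies $H$ in the limit on* $(\mu,\varepsilon)$ $\Leftrightarrow$ [$\alpha$ stabilizes to 1 on $\varepsilon$ $\Leftrightarrow$ $\mu\in H$].
>
> $\alpha$ *refutes $H$ in the limit on* $(\mu,\varepsilon)$ $\Leftrightarrow$ [$\alpha$ stabilizes to 0 on $\varepsilon$ $\Leftrightarrow$ $\mu\notin H$].

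*Decision* is the conjunction of the two. The *gradual* versions have "converges to" in place of "stabilizes to." Call these six paradigms *unbounded*; in them, '!' may be replaced by $1/2$. The *bounded* paradigms are verification, refutation, and decision at a fixed stage or with certainty, and decision with $n$ mind changes. In any paradigm, define:

> $\alpha$ *solves* $(\mathcal K,H)$ *almost surely* $\Leftrightarrow$ for each $\mu\in\mathcal K$, $\alpha$ succeeds on $(\mu,\varepsilon)$ for $\mu$-almost every $\varepsilon$.

A *randomness assumption* is a Borel set $R\subseteq\mathcal E\times2^\omega$ such that $\mu\{\varepsilon:(\mu,\varepsilon)\in R\}=1$ for every world $\mu$. Martin-Löf randomness relative to any fixed oracle is an example. So is von Mises' requirement for countably many place selections, stated in terms of the conditional probabilities of $\mu$. Define:

> $\alpha$ *solves* $(\mathcal K,H)$ *given* $R$ $\Leftrightarrow$ $\alpha$ succeeds on every $(\mu,\varepsilon)\in R$ with $\mu\in\mathcal K$.

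This is logical reliability, with randomness added to background knowledge. A problem is almost surely solvable just in case it is solvable given *some* $R$. For if $\alpha$ solves it almost surely, we may take
$$R_\alpha=\{(\mu,\varepsilon):\mu\notin\mathcal K\text{ or }\alpha\text{ succeeds on }(\mu,\varepsilon)\}.$$
The *scope* of $R$ is the class of problems solvable given $R$. Say that $R$ is *optimum* if its scope includes every other scope, and *optimal* if no scope properly includes its own.

Finally, I will give the demon more power than Kelly does. He may read the whole method in advance, and he may consult a random number.

> A *demon for* $(\mathcal K,H)$ is a Borel map $d$ from pairs $(\alpha,r)$, with $r\in[0,1]$, into $\mathcal K$, such that for each method $\alpha$ there is a set of $r$ of positive Lebesgue measure for which $\alpha$ fails with positive probability in the world $d(\alpha,r)$.

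**Example 1. Coin tossing**

Suppose $\mathcal K$ contains only independent tosses of a coin with constant bias. Then $H$ is almost surely verifiable in the limit just in case it agrees on $\mathcal K$ with a countable union of closed sets $C_j$ of biases.[2] One randomness assumption serves for all these problems: that the observed frequency at stage $n$ is eventually within $n^{-1/3}$ of the bias. The method searches for $j$ and $N$ such that the observed frequency stays within $n^{-1/3}$ of $C_j$ from stage $N$ on.

One might expect ergodic data to need only a subtler topology and a better notion of randomness. The main result says otherwise.

**Theorem 2**

*Let worlds be binary, stationary, and ergodic, and let problems, randomness assumptions, and demons be Borel, as above. In each bounded paradigm there is an optimum randomness assumption, and every problem that is not almost surely solvable has a demon. In each of the six unbounded paradigms:*

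(a) *there is a Borel family of problems whose almost surely solvable members form a $\mathbf\Sigma^1_2$-complete set;*

(b) *some problem is not almost surely solvable and yet has no demon;*

(c) *for each randomness assumption $R$, some almost surely solvable problem is unsolvable given $R$, and no randomness assumption is optimal.*

*For verification and refutation, the problems in* (a)–(c) *have $\mathcal K=\mathcal E$. For decision, $\mathcal K$ varies and the hypothesis is always that the limiting relative frequency of 1 is $1/2$.*

A set is $\mathbf\Sigma^1_2$ if it can be defined in the form "there is a real such that for all reals a Borel condition holds." Its complement is then $\mathbf\Pi^1_2$, and a $\mathbf\Sigma^1_2$-complete set is not itself $\mathbf\Pi^1_2$. The definition of solvability already has the $\mathbf\Sigma^1_2$ form, so (a) says that no characterization can have lower projective complexity.

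This bears on an open problem in statistics. Nobel (2006) gave sufficient conditions for almost sure decision between families of ergodic processes. Ryabko (2012) characterized the hypotheses that can be tested against their complements at every significance level, and later asked for necessary and sufficient conditions for decision in the limit (2019, Problem 5.1). Yao (2026) showed that decision in probability is strictly weaker than almost sure decision for ergodic processes; Blackwell (1980) is a precursor without stationarity. We will see that both kinds of decidability are $\mathbf\Sigma^1_2$-complete.

The use of $\mathbf\Sigma^1_2$-completeness to rule out characterizations comes from Todorčević and Vidnyánszky (2021), who build on Adams and Kechris (2000). There the object sought is a Borel function of arbitrary rank. Here it is a function on finite sequences, and the complexity has a different source. The idea of misleading a test at ever larger scales within one ergodic process is familiar from Ornstein and Weiss (1990) and Ryabko (2010).

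[1] Kelly (1996): ch. 3, end of section 4. For the characterizations and the games, see chs. 4 and 5.

[2] Genin and Kelly (2017). For decision, see Cover (1973) and Dembo and Peres (1994), and for recent topological criteria, Boeken et al. (2026).

## 2. Deadlines, Certainty, and Mind Changes

Let $(\mu,\varepsilon)\in R_0$ just in case each word $e$ has limiting relative frequency $\mu[e]$ in $\varepsilon$ and no word of probability zero occurs in $\varepsilon$. By the ergodic theorem, $R_0$ is a randomness assumption. Given $R_0$, the world is a Borel function of the data stream.

So for any randomness assumption $R\subseteq R_0$ we can play Kelly's game. The scientist produces conjectures and his opponent produces data. The opponent wins if the resulting stream is $R$-random for a world in $\mathcal K$ and the conjectures fail in that world. Call this the *$R$-game*. The scientist has a winning strategy just in case the problem is solvable given $R$. The game is Borel, so otherwise the opponent has one (Martin 1975).

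**Proposition 3**

*In each bounded paradigm, every almost surely solvable problem is solvable given $R_0$, and every other problem has a demon.*

*Proof:* We convert each method $\alpha$, in a Borel way, into a method $\alpha'$ with this property: if $\alpha$ succeeds almost surely in $\mu$, then $\alpha'$ succeeds on every $(\mu,\varepsilon)\in R_0$. Note that the words occurring in such an $\varepsilon$ are exactly those of positive probability.

For a fixed stage, take $\alpha'=\alpha$.

For certainty, let $b$ be 1 in the case of verification, 0 in the case of refutation, and either value in the case of decision. Let $\alpha'$ wait until some word occurs anywhere in the data on which $\alpha$ produces $b$ with certainty, and then do the same. Such a word has positive probability just in case $b$ is correct.

For $n$ mind changes, let $\alpha'$ keep a word $e$, initially empty, and conjecture $\alpha(e)$. It replaces $e$ whenever it finds in the data a word along which $\alpha$ changes its mind more often. There are at most $n$ replacements. The final word has the most mind changes of any word of positive probability. Hence $\alpha$ stabilizes to $\alpha(e)$ almost everywhere in $[e]$, so $\alpha(e)$ is correct.

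If the problem is not almost surely solvable, it is not solvable given $R_0$, so the opponent has a winning strategy in the $R_0$-game. Let $d(\alpha,r)$ be the world determined by playing that strategy against $\alpha'$. By the stated property, $d$ is a demon. ■

## 3. Texts and Alarms

**Example 4. Infinite divisibility under audit**

A laboratory writes 1 for each successful cut in a particle and 0 for each failure. From time to time it abandons its particle, writes #, and begins on another. We want to know whether some particle will be cut infinitely often.

An auditor has installed many alarms, each of which may be tripped by the record of cuts. Regulations require that, for each alarm, the chance that the $k$th particle trips it and is later abandoned be at most $2^{-k}$. If some alarm is tripped by every record with infinitely many cuts, we can solve our problem by listening to it. The work below consists in showing that otherwise nothing solves the problem, and in making the laboratory stationary and ergodic.

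A *tree* $T$ is a nonempty set of pairs $(v,w)\in\bigcup_m2^m\times\omega^m$ that is closed under initial segments. For $y\in2^\omega$, define:
$$T_y=\{w:(y|lh(w),w)\in T\},\qquad W(T)=\{y:T_y\text{ has no infinite branch}\}.$$
Every $\mathbf\Sigma^1_2$ subset of $2^\omega$ has the form $\{a:\exists y\,\neg\exists w\,(a,y,w)\in F\}$, with $F$ closed in $2^\omega\times2^\omega\times\omega^\omega$. Taking sections of the tree of $F$ shows that
$$\{T:W(T)\ne\emptyset\}\text{ is }\mathbf\Sigma^1_2\text{-complete}.\tag{1}$$

Fix $T$. A *text* is a finite or infinite binary sequence. Its *gaps* are the numbers $s_i$ in the expression $0^{s_0}1\,0^{s_1}1\cdots$, with one gap for each 1. Define:

> A finite text with gaps $s_0,\dots,s_{m-1}$ *trips* $y$ $\Leftrightarrow$ no $w\in T_y$ of length $m$ has $w_i\le s_i$ for all $i<m$.

The set of $y$ tripped by a text is clopen, and it is empty if the text contains no 1. Extending the text can only enlarge this set. Appending zeros leaves it unchanged, and prefixing zeros can only shrink it. By König's lemma, a text with infinitely many 1s has no initial segment that trips $y$ just in case $T_y$ has an infinite branch bounded pointwise by the gaps.

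For $g\in\omega^\omega$, call a text *$g$-slow* if each of its gaps satisfies $s_i\ge g(i)$. Call a set of finite texts *rich* if it contains a $g$-slow text for every $g$. The next proposition says that when no alarm is dependable, a suitable random choice from a rich set is unlikely to trip any given alarm.[3]

**Proposition 5**

*Suppose $W(T)=\emptyset$, $\mathcal T$ is rich, and $\eta>0$. Then there is a finite list of members of $\mathcal T$, with repetitions allowed, such that each $y$ is tripped by less than a fraction $\eta$ of the entries. Its length may be taken to be a power of 11.*

*Proof:* Let $f_\tau\in C(2^\omega)$ be the indicator of the set tripped by $\tau$. It suffices to find a convex combination of the $f_\tau$, $\tau\in\mathcal T$, with maximum less than $\eta$. Its weights can then be approximated by multiples of $11^{-r}$.

Suppose there is none. Apply the Hahn–Banach theorem to separate their convex hull from the open convex set $\{f:\max f<\eta\}$. That set is closed downward, so the separating functional is positive. Normalizing it gives a probability measure $\lambda$ with $\int f_\tau\,d\lambda\ge\eta$ for all $\tau\in\mathcal T$.

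For $s\in\omega^m$, let $A_s$ be the set of $y$ such that $T_y$ has an infinite branch $w$ with $w_i\le s_i$ for all $i<m$. These sets are analytic and hence measurable. Since $W(T)=\emptyset$, we have $A_\emptyset=2^\omega$. Also, $A_s$ is the increasing union of the sets $A_{s^\frown k}$. So we may choose $g$, one value at a time, with $\lambda(A_{g|m})>1-\eta$ for all $m$.

Let $\tau\in\mathcal T$ be $g$-slow, with $m$ gaps. It trips no member of $A_{g|m}$, so $\int f_\tau\,d\lambda<\eta$, a contradiction. ■

[3] The proof joins the duality of Kelley (1959) to the usual argument for the capacitability of analytic sets. Standard descriptive set theory is used as in Kechris (1995).

## 4. An Ergodic Laboratory

We now code many records into a single stream, so that the record the scientist sees depends on when he arrives. The coding is of Toeplitz type (Jacobs and Keane 1969).

A *grid* is a sequence of partitions of $\mathbb Z$, each refining the next, in which the $n$th consists of intervals of length $11^n$. These intervals are the *blocks of level $n$*. Grids correspond to 11-adic integers. They carry a uniform probability measure, for which translation by one step is ergodic.

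A *layout* is a grid together with a label for each block of positive level. There are five labels, each with a ten-bit codeword $01110\,c\,0$:

| label | 0 | 1 | # | + | − |
|---|---|---|---|---|---|
| $c$ | 0101 | 1010 | 0110 | 1101 | 0010 |

A block of level $n\ge1$ with left endpoint $t$ assigns bits to the positions $t+a\,11^{n-1}$, for $a=1,\dots,10$. These bits spell the codeword for the label of the *preceding* block of level $n$. Each position is assigned exactly one bit, unless it is a left endpoint at every level. There is at most one such position, and its bit is free. A stream *displays* the layout if it agrees with the assigned bits at all nonnegative positions.

The bits at left endpoints of level $n-1$ form a succession of codewords separated by single bits. In this succession, 111 occurs only in the prefixes 01110. So, by induction on $n$, a finite part of the stream determines the partition of level $n$. A further finite part determines the label of the block containing position 0, since that label is spelled in the next block.

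The *history* of a position is the sequence of labels of the blocks containing it, in order of level. We have just seen that the history $h(\varepsilon)$ of position 0 is a continuous function on the streams that display layouts. Shifting $\varepsilon$ by $t$ places yields the history of position $t$.

*Channel $i$* consists of the levels $2^i(2m+1)$, $m\in\omega$. Read a history along channel $i$, counting + and − as 0. The signs # cut it into *completed texts*. What follows the last # is the *current text*, and if there is no #, the whole record is current. In an infinite history, a channel *divides* if it contains finitely many #s and infinitely many 1s.

A *pattern of height $n$* is a labeling of one block of level $n$ and its subblocks, considered up to translation. Each of its positions has a history of length $n$. The auditor's regulation becomes:

> $P$ is *legal* $\Leftrightarrow$ in $P$ and in each of its subpatterns, for all $i$, all $k\ge1$, and all $y$, less than a fraction $2^{-k}$ of the positions have a $k$th completed text in channel $i$ that trips $y$.

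Let $X_T$ be the set of streams displaying a layout whose patterns are all legal. Layouts form a compact space, and the legality of a given pattern depends on a finite part of $T$. Hence $\{(T,\varepsilon):\varepsilon\in X_T\}$ is closed. The shift maps $X_T$ into itself, so each world gives $X_T$ probability 0 or 1. Let $\mathcal E_T$ be the set of worlds that give it probability 1.

**Proposition 6**

*Let $\mu\in\mathcal E_T$.*

(a) *Each Borel event depending only on the tail of $h(\varepsilon)$ has probability 0 or 1.*

(b) *For each $y$ and $i$, almost surely only finitely many completed texts in channel $i$ trip $y$.*

*Proof:* (a) The events "$t$ is a left endpoint at every level" are disjoint and equally probable, so they are null. Thus positions 0 and 1 almost surely share all sufficiently large blocks. So a tail event is shift invariant up to a null set.

(b) Let $A_n$ be the event that the history through level $n$ has a $k$th completed text in channel $i$ that trips $y$. By legality, at most a fraction $2^{-k}+2\cdot11^n/N$ of the first $N$ shifts of any $\varepsilon\in X_T$ lie in $A_n$. Integrating and letting $N$ grow gives $\mu(A_n)\le2^{-k}$. The $A_n$ increase, so their union has the same bound. Now apply the Borel–Cantelli lemma over $k$. ■

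Next we need a supply of worlds. Say that $Q$ *extends* $P$ if $Q$ is at least as tall as $P$ and all its subpatterns of the height of $P$ equal $P$. A *chain* is a sequence of legal patterns $P_0,P_1,\dots$ of increasing height, each extending the one before.

Given a chain, draw a uniform grid and, for every $j$, put $P_j$ on each block of the corresponding level. The law of the displayed stream is the *world of the chain*. It is a factor of translation on grids, so it is stationary and ergodic, and it belongs to $\mathcal E_T$.

A pattern of height $n$ fixes the bits at all but $10n+1$ of its positions. The exceptions are its left endpoint and the positions assigned by its leftmost block at each level. Call the other positions *settled*. For open $V\subseteq2^\omega$, define the *score*:

> $P[V]$ = the fraction of positions of $P$ at which there begins a run of settled positions spelling a word $e$ with $[e]\subseteq V$.

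The score of a pattern is at least the average score of its subpatterns of any given height. Moreover, if $\mu$ is the world of a chain, then
$$P_j[V]\uparrow\mu(V).\tag{2}$$
For position 0 is uniformly distributed in its block, so $P_j[V]\le\mu(V)$. Conversely, let $V_N$ be the union of the cylinders of length $N$ contained in $V$. If $P_j$ has height $n$, then $\mu(V_N)\le P_j[V]+N(10n+2)11^{-n}$. Let $j$ grow, and then $N$.

We will build chains while committing more and more channels to dividing. A *plan of rank $j$* is a map $\varphi$ from levels to $\{0,1\}$ that takes the value 1 infinitely often in each channel below $j$ and is 0 in all other channels. A pattern is *quiet* in a channel if none of its positions has a 1 in its current text there. A *state of rank $j$* is a pair $(P,\varphi)$, where $\varphi$ has rank $j$ and $P$ is legal and quiet in all channels $i\ge j$.

Say that $Q$ *follows* this state if $Q$ is a legal extension of $P$ in which each block of level $n$ has label $\varphi(n)$ whenever $n$ is above $P$ and in a channel below $j$. Define:

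> $Q$ is a *continuation* of $(P,\varphi)$ $\Leftrightarrow$ $Q$ follows it and is quiet in all channels $i\ge j$.
>
> $Q$ is a *probe with text $\tau$* $\Leftrightarrow$ $Q$ follows it, $Q$ is quiet in all channels $i>j$, and at every position the labels above $P$ in channel $j$ spell $\tau$.

If $Q$ is a continuation of $(P,\varphi)$, then $(Q,\varphi)$ is a state, and its continuations are continuations of $(P,\varphi)$.

To *stack* $11^r$ patterns of equal height is to put them side by side and give each new block of level $n$ the label $\varphi(n)$. To *pad* a pattern is to stack copies of it. Neither operation completes a text, so both preserve legality. The next proposition lets us abandon a particle legally without giving up any score.

**Proposition 7**

*Suppose $W(T)=\emptyset$, $(P,\varphi)$ is a state, and $\mathcal T$ is rich. There is a finite $\mathcal T_0\subseteq\mathcal T$ such that the following holds for every open $V$ and every $\delta$.*

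*If each $\tau\in\mathcal T_0$ has a probe $Q_\tau$ with text of the form $\tau0^m$ and with $Q_\tau[V]>\delta$, then some continuation $Q$ has $Q[V]>\delta$. If these probes have no label $+$ or $-$ above $P$, then neither does $Q$.*

*Proof:* Let the state have rank $j$, and let $P$ have height $n$. Consider the legality inequalities for $P$ itself in channel $j$, for $k\le n+1$. They are strict, and their left sides take finitely many values. Choose $\eta>0$ that can be added to each left side without violating them. Apply proposition 5, and let $\mathcal T_0$ be the set of entries in the resulting list.

Given the probes, pad them to a common height and stack them according to the list. Pad the result until the next level belongs to channel $j$. Form $Q$ from eleven copies of this pattern, with top label #. Then $Q$ extends $P$, respects the plan, and is quiet in all channels $i\ge j$. By averaging, $Q[V]>\delta$. No + or − has been added.

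All proper subpatterns of $Q$ are legal, and the top label affects only channel $j$. In that channel, each position has the completed texts it had in $P$ and one new one. The new text has index at most $n+1$. Since $P$ is quiet in channel $j$, it has the form $0^a\tau0^b$, where $\tau$ is the list entry belonging to that position. It trips $y$ only if $\tau$ does. So each fraction in question exceeds its value in $P$ by less than $\eta$, and $Q$ is legal. ■

## 5. Verification and Refutation, in the Limit and Gradually

In this section the scientist assumes nothing beyond stationarity and ergodicity. His hypothesis is
$$H_T=\{\mu\in\mathcal E_T:\text{almost surely every channel of }h(\varepsilon)\text{ divides}\}.$$
The relation $\mu\in H_T$ is Borel in $(T,\mu)$, since measures of sections of Borel sets are Borel functions. Define:

> $y$ *misses* $\varepsilon$ $\Leftrightarrow$ $\varepsilon\in X_T$ and some channel of $h(\varepsilon)$ divides, although no initial segment of its current text trips $y$.

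By König's lemma, a member of $W(T)$ misses no stream.

**Proposition 8**

*For each $T$ there are $\{0,1\}$-valued methods $\alpha_y$, depending continuously on $y$, such that in every world, almost surely, $\alpha_y$ refutes $H_T$ in the limit unless $y$ misses $\varepsilon$.*

*Proof:* Say that $y$ *rings* at a level if the label there is 1 and the current text of its channel, read through that level, trips $y$.

On data $e$ that no member of $X_T$ extends, let $\alpha_y$ conjecture 0. Otherwise take the longest history of length at most $lh(e)$ shared by all members of $X_T\cap[e]$. Let $c(e)$ be the largest $c$ such that, in this history, $y$ rings at least $c$ times in each channel below $c$. Conjecture 1 if $c(e)$ has just increased, and 0 otherwise. Since $X_T$ is closed and $h$ is continuous, $\alpha_y$ says 1 infinitely often just in case $\varepsilon\in X_T$ and $y$ rings infinitely often in every channel.

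If $\mu\in H_T$, this happens on almost every stream that $y$ does not miss. If $\mu\notin\mathcal E_T$, it happens with probability 0.

In the remaining case, proposition 6(a) shows that almost surely some channel fails to divide. If that channel has finitely many 1s, then $y$ rings in it finitely often. If it has infinitely many #s, then each ring occurs within a completed text that trips $y$, and proposition 6(b) gives the same conclusion. ■

A $\{0,1\}$-valued method converges to 0 only by stabilizing to 0. So if $W(T)\neq\emptyset$, then $H_T$ is almost surely refutable both in the limit and gradually. The converse holds for both paradigms.

**Proposition 9**

*If $W(T)=\emptyset$, then $(\mathcal E,H_T)$ is not almost surely refutable, either in the limit or gradually.*

*Proof:* Suppose a method succeeds. Let $B$ be the set of streams on which it fails to stabilize to 0, or fails to converge to 0, according to the paradigm. Then $B=\bigcup_jG_j$, with each $G_j$ a $G_\delta$ set. Also, $\mu(B)=1$ for $\mu\in H_T$, and $\mu(B)=0$ for every other world. We will construct $\mu\in H_T$ with $\mu(B)\le1/2$.

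Say that a state *holds $V$ to $\delta$* if all its continuations $Q$ satisfy $Q[V]\le\delta$. Suppose $(P,\varphi)$ has rank $j$ and holds the open set $V$ to $\delta$.

*Claim 1. For each $\delta'>\delta$, there are a continuation $P'$ taller than $P$ and an open $U\supseteq G_j$ such that $(P',\varphi)$ holds $V\cup U$ to $\delta'$.*

Write $G_j$ as a decreasing intersection of open sets $U_n$. If the claim fails, we can alternately pad and extend to obtain a chain of continuations $Q_n$ with $Q_n[V\cup U_n]>\delta'$. Let $\nu$ be its world. By (2), $\nu(V)\le\delta$, while $\nu(V\cup U_n)>\delta'$ for all $n$. Hence $\nu(G_j)\ge\delta'-\delta>0$.

But every $Q_n$ is quiet in channel $j$, so that channel does not divide. Thus $\nu\notin H_T$, and so $\nu(G_j)=0$. This contradiction proves the claim.

*Claim 2. There is a plan $\varphi'$ of rank $j+1$, agreeing with $\varphi$ in the channels below $j$, such that $(P,\varphi')$ holds $V$ to $\delta$.*

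For $g\in\omega^\omega$, obtain $\varphi_g$ from $\varphi$ by writing $0^{g(0)}1\,0^{g(1)}1\cdots$ on the levels of channel $j$ above $P$. Each continuation of $(P,\varphi_g)$ is a probe of $(P,\varphi)$ with a $g$-slow text. If no $\varphi_g$ serves as $\varphi'$, then the texts of probes with score greater than $\delta$ form a rich set. Proposition 7 then yields a continuation of $(P,\varphi)$ with score greater than $\delta$, contrary to assumption. This proves the claim.

Now set $\delta_j=\frac12-2^{-j-1}$. Start with the pattern $P_0$ of height 0, the plan $\varphi_0=0$, and $V_0=\emptyset$. Suppose $(P_j,\varphi_j)$ has rank $j$ and holds $V_j$ to $\delta_j$. Claim 1 gives a taller continuation $P_{j+1}$ and an open $V_{j+1}\supseteq V_j\cup G_j$ such that $(P_{j+1},\varphi_j)$ holds $V_{j+1}$ to $\delta_{j+1}$. Claim 2, applied to that state, gives $\varphi_{j+1}$.

Let $\mu$ be the world of the chain $(P_j)$. Above $P_{j+1}$, channel $j$ carries the labels prescribed by $\varphi_{j+1}$, so it divides. Hence $\mu\in H_T$.

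For $i\ge j$ we have $P_i[V_j]\le P_i[V_i]\le1/2$. So $\mu(V_j)\le1/2$, by (2). The $V_j$ increase and cover $B$, so $\mu(B)\le1/2$. ■

Replacing $H_T$ by its complement and each method $\alpha$ by $1-\alpha$ gives the corresponding results for verification.

## 6. Decision in the Limit and Gradual Decision

**Example 10. Is the frequency one half?**

Let $H_{\rm half}=\{\mu:\mu[1]=1/2\}$. For independent tosses of a fixed coin, this hypothesis is almost surely decidable in the limit. Which other background assumptions suffice? Consider $\mathcal K_T=\mathcal K_T^{=}\cup\mathcal K_T^{\ne}$, where
$$\mathcal K_T^{=}=\{\mu\in\mathcal E_T:\mu[1]=\tfrac12\text{ and almost surely channel 0 has infinitely many }\#\text{s}\},$$
$$\mathcal K_T^{\ne}=\{\mu\in\mathcal E_T:\mu[1]\ne\tfrac12\text{ and almost surely channel 0 divides}\}.$$
This family is again Borel in $(T,\mu)$.

Say that $\alpha$ *decides in probability* if, in each world of the background assumption, the chance that $\alpha(\varepsilon|n)$ is the correct truth value tends to 1. Almost sure decidability in the limit implies decidability in probability. So does almost sure gradual decidability, by rounding conjectures.

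**Proposition 11**

(a) *For each $T$ there are $\{0,1\}$-valued methods $\beta_y$, depending continuously on $y$, such that in every world of $\mathcal K_T$, almost surely, $\beta_y$ decides $H_{\rm half}$ in the limit unless $y$ misses $\varepsilon$.*

(b) *If $W(T)=\emptyset$, then no method decides $(\mathcal K_T,H_{\rm half})$ in probability.*

*Proof:* (a) Decode the history as in proposition 8. Conjecture 0 if the current text in channel 0 trips $y$, and 1 in all other cases. In $\mathcal K_T^{=}$ this stabilizes to 1 almost surely, by proposition 6(b). In $\mathcal K_T^{\ne}$ it stabilizes to 0 on almost every stream that $y$ does not miss.

(b) Suppose $\alpha$ succeeds, and let $D_n=\{\varepsilon:\alpha(\varepsilon|n)=0\}$. The codeword for + has six 1s, that for − has four, and the others have five. So in the world of a chain,
$$\mu[1]=\tfrac12+\sum_{n\ge1}11^{-n}(a_n-b_n),\tag{3}$$
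where $a_n$ and $b_n$ are the fractions of blocks of level $n$ labeled + and −.

Call a pattern *good* if it is legal, is quiet in every channel, and has equally many + and − labels at each level. We use only the plan of rank 0.

It suffices to show that for each good $P$ and each $k$ there are $n\ge k$ and a taller good extension $P'$ such that $P'[D_n]>1/3$ and the top label of $P'$ is a # in channel 0. Iterating this from height 0 gives a chain whose world lies in $\mathcal K_T^{=}$, by (3). In that world $\alpha$ errs with probability greater than $1/3$ at infinitely many stages, by (2).

Form $P^+$, $P^-$, and $P^0$ from eleven copies of $P$, with top labels +, −, and 0. For an infinite text $\theta$, extend $P^+$ to a chain by repeated copying, writing $\theta$ on the new levels of channel 0 and writing 0 on all other new levels. Call its world $\mu_\theta$. By (3), $\mu_\theta[1]>1/2$. So if $\theta$ has infinitely many 1s, then $\mu_\theta\in\mathcal K_T^{\ne}$, and $\mu_\theta(D_n)\to1$.

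Each map $\theta\mapsto\mu_\theta(D_n)$ is continuous. Indeed, layouts with the same grid and the same labels through level $m$ assign different bits only at left endpoints of level $m$.

Let $\mathcal T$ be the set of finite texts $\tau$ such that $\mu_{\tau0^\omega}(D_n)\ge4/5$ for all sufficiently large $n$. I claim that $\mathcal T$ is rich. Fix $g$, and let $S$ be the set of $g$-slow texts with infinitely many 1s. It is a nonempty $G_\delta$ set, covered by the relatively closed sets
$$S_N=\{\theta\in S:\mu_\theta(D_n)\ge4/5\text{ for all }n\ge N\}.$$
By Baire's theorem, $\emptyset\ne S\cap[\tau]\subseteq S_N$ for some $\tau$ and $N$. This $\tau$ is $g$-slow, and $\tau0^\omega$ is a limit of members of $S\cap[\tau]$. By continuity, $\tau\in\mathcal T$.

Apply proposition 7 to the state $(P^+,0)$ to obtain a finite $\mathcal T_0$. Choose a single $n\ge k$ such that $\mu_{\tau0^\omega}(D_n)\ge4/5$ for all $\tau\in\mathcal T_0$. By (2), each such $\tau$ has a probe with text $\tau0^m$ and score greater than $3/4$ on $D_n$. So $(P^+,0)$ has a continuation $Q$ with $Q[D_n]>3/4$ and no further + or − labels.

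Pad $P^-$ and $P^0$ to the height of $Q$. Stack five copies of $Q$, five of the padded $P^-$, and one of the padded $P^0$. The result is good, extends $P$, and has score greater than $\frac5{11}\cdot\frac34>\frac13$. Pad it until the next level is in channel 0, and add that level with label #. The newly completed texts contain no 1, so legality is preserved. This is the required $P'$. ■

## 7. Problems without Demons

Fix any unbounded paradigm. Let the *$T$-problem* be $(\mathcal E,H_T)$ for refutation, $(\mathcal E,\mathcal E-H_T)$ for verification, and $(\mathcal K_T,H_{\rm half})$ for decision. Correspondingly, let $\gamma_y$ be $\alpha_y$, $1-\alpha_y$, or $\beta_y$.

**Proposition 12**

*The $T$-problem is almost surely solvable $\Leftrightarrow W(T)\ne\emptyset$. Hence the set of trees whose problems are almost surely solvable is $\mathbf\Sigma^1_2$-complete. The same holds for deciding $(\mathcal K_T,H_{\rm half})$ in probability.*

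*Proof:* Combine propositions 8, 9, and 11 with (1). ■

A characterization of the familiar kind says that a problem is solvable unless some obstruction exists. The obstruction might be a bad limit world, an embedded copy of a hard problem, or a winning strategy in a Borel game. Whenever the obstruction is coded by a real and can be checked by a coanalytic condition, its absence is a $\mathbf\Pi^1_2$ property. By proposition 12, no such characterization is correct for all the $T$-problems. Criteria that are themselves $\mathbf\Sigma^1_2$-complete, such as the existence of a suitable separating function, are not excluded.

For demons we can exhibit a particular counterexample.

**Proposition 13**

*There is a tree $T$ such that, in each unbounded paradigm, the $T$-problem is not almost surely solvable and has no demon.*

*Proof:* There are disjoint coanalytic sets $C_0,C_1\subseteq2^\omega$ such that no Borel set contains $C_0$ and is disjoint from $C_1$ (Kechris 1995, section 35.A). Choose closed sets $F_b\subseteq2^\omega\times\omega^\omega$ projecting onto $2^\omega-C_b$. Let $T$ be the tree of the closed set
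$$\{(y,b^\frown w):b\in\{0,1\},\ (y,w)\in F_b\}.$$
Then $T_y$ has an infinite branch beginning with $b$ just in case $y\notin C_b$. So $W(T)=\emptyset$, and the $T$-problem is not almost surely solvable.

Let $M_b(y)$ be the set of $\varepsilon\in X_T$ for which some channel divides and $T_y$ has an infinite branch that begins with $b$ and is bounded by the gaps of that channel's current text. By König's lemma, this relation is Borel in $(y,\varepsilon)$, and $M_0(y)\cup M_1(y)$ is the set of streams that $y$ misses.

Suppose $d$ is a demon, and put $\nu_y=\int_0^1d(\gamma_y,r)\,dr$. Up to a null set, $\gamma_y$ fails only on streams that $y$ misses. Hence $\nu_y(M_0(y)\cup M_1(y))>0$ for every $y$. But $M_b(y)$ is empty when $y\in C_b$. So the Borel set
$$\{y:\nu_y(M_1(y))>0\}$$
contains $C_0$ and is disjoint from $C_1$, a contradiction. ■

Every method for this problem fails in some world. Yet no Borel procedure can be counted on to find such a world, even with the whole method before it and even if a small chance of success will do.

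## 8. Optimal Randomness Assumptions

Kelly shows that a background assumption can always be weakened a little, unless it is already vacuous, by patching a limiting method on one more data stream. For randomness assumptions the interesting direction is the opposite one. Any of them can be strengthened by excluding a further null set, but the strengthening need not make any new problem solvable. In example 1 and in the bounded paradigms, there comes a point at which it never does. In the unbounded paradigms that point is never reached.

**Proposition 14**

*Fix an unbounded paradigm and a randomness assumption $R$.*

(a) *There is a tree $T$ such that the $T$-problem is almost surely solvable, but the opponent has a winning strategy in its $(R\cap R_0)$-game. In particular, the problem is unsolvable given $R$.*

(b) *$R$ is not optimal.*

(c) *If $R$ is hyperarithmetical, the tree in* (a) *may be taken to be computable.*

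*Proof:* (a) Let $A$ be the set of trees whose problems are solvable given $R\cap R_0$. By Borel determinacy, $T\notin A$ just in case there is a strategy for the opponent that wins against every method. The winning condition is Borel jointly in $T$ and the play. So the complement of $A$ is $\mathbf\Sigma^1_2$, and $A$ is $\mathbf\Pi^1_2$.

By proposition 12, $A\subseteq\{T:W(T)\ne\emptyset\}$, and the latter set is not $\mathbf\Pi^1_2$. Take $T$ in the difference.

(b) Let $\alpha$ solve this $T$-problem almost surely. The scope of $R\cap R_\alpha$ includes that of $R$, and it also contains the $T$-problem.

(c) The effective version of the normal form used for (1) gives uniformly computable trees $T^e$ such that $\{e:W(T^e)\ne\emptyset\}$ is a complete lightface $\Sigma^1_2$ set of integers. The definitions of $R_0$ and of the $T$-problems are effectively Borel. So if $R$ is hyperarithmetical, the calculation in (a) makes $\{e:T^e\in A\}$ lightface $\Pi^1_2$. Again the inclusion must be proper. ■

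Propositions 3, 12, 13, and 14 together prove theorem 2.

Part (c) applies to Martin-Löf randomness, defined by uniform tests. So there is a problem, specified by a computable tree, in which one strategy defeats every method using only data that are Martin-Löf random for the actual world, although some method solves the problem with probability one. Kelly's concern that the demon's data might not be random therefore cannot be met by fixing any one Borel standard of randomness. Against any such standard, demonic arguments condemn some problems that are almost surely solvable. If the demon must instead produce failure with positive probability, some unsolvable problems escape him.

## Exercises

The starred exercises are questions I have not settled.

1. Use Kleene's theorem on quantification over hyperarithmetical reals to find a computable $T$ whose problem is almost surely solvable, but not by any hyperarithmetical method.

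*2. The results for decision use a background assumption narrower than $\mathcal E$. What is the complexity of almost sure decidability in the limit when $\mathcal K=\mathcal E$?

*3. The worlds of chains are not mixing. Does theorem 2 remain true if $\mathcal K$ must consist of mixing worlds? What happens for independent tosses whose biases vary with time?
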